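\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\DF}{\mathcal{DF}}
\newcommand{\CA}{\mathcal{CA}}
\newcommand{\SA}{\mathcal{SA}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\ack}{\mathrm{ack}}
\newcommand{\rtt}{\mathrm{rtt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Limits of Stability of Adversarial Routing\\ with Round-Trip Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how late feedback about stalled packets may arrive before adversarial routing loses stability.
Chlebus, Cholvi and Kowalski obtained universal stability when feedback is delayed by at most a constant.
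We let the bound on the delay depend on the round-trip time of the stalled packet, for links that stall in at most $\tau$ consecutive rounds and are charged for their own stalls.
We show that, with cumulative acknowledgments, allowing any fixed positive fraction of the round-trip time makes \emph{every} scheduling policy unstable.
This happens for a single flow on a long enough path, at every injection rate above $1/(\tau+1)$; below that rate no feedback is needed at all.
The limit is exact: if feedback follows the acknowledgment within a time sublinear in the round-trip time, then a policy whose links are informed of injections and feedback is universally stable.
If it follows within a constant time, then the best policy that keeps packets in order needs a backlog of $2^{\Theta(d)}$ for a flow of $d$ links, at each rate above the threshold.
With selective acknowledgments the same limits hold for policies that keep packets in order, while a policy that reorders them is universally stable however fast the delay grows with the round-trip time.
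\end{abstract}

\section{Introduction}

We consider routing in networks whose links occasionally fail to transmit, and whose sources slow down when they learn of such failures.
The goal is stability, which means that the number of packets in the network stays bounded.

Chlebus, Cholvi and Kowalski~\cite{CCK} formulated this problem in the framework of adversarial queuing.
In their model~$\DF_\delta$, each failed transmission, called a stall, is reported within $\delta$ rounds, and each report reduces the traffic that the adversary may inject.
They showed that every policy that is universally stable with two priorities is universally stable in~$\DF_\delta$.
This covers Farthest-To-Go (FTG), Nearest-From-Source (NFS) and Shortest-In-System (SIS).

The constant $\delta$ does not depend on the state of the network.
With end-to-end congestion control, however, a source learns what happened to a packet from its acknowledgment, and so feedback is late exactly when queues are long.
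Late feedback may lengthen the queues, which delays the feedback further.
We ask how far the constant~$\delta$ can be relaxed in this direction, for the known policies or for any others.

\paragraph{Our contributions.}

We keep the admissibility condition of $\DF_\delta$, in which a stall is charged to the link where it occurs, and change only the deadline for reports.
A stall of a packet~$p$ may be reported at any time up to $f(\rtt(p))$ rounds after $p$ is acknowledged.
Here $\rtt(p)$ is the round-trip time of~$p$ and $f$ is a nondecreasing function.
A link stalls in at most $\tau$ consecutive rounds.
A flow consists of the packets with the same path, and an in-order policy is one that preserves the order within every flow.

First, the positive results of~\cite{CCK} do not extend to this setting.
On a triangle, FTG, NFS and SIS can be prevented from delivering any packet when $r\ge 2/(\tau+1)$, even for $f=0$ (Theorem~\ref{thm:collapse}).

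Our main result is a lower bound for all policies, including centralized, randomized and non-greedy ones (Theorem~\ref{thm:unstable}).
Let acknowledgments be cumulative, and fix any $\lambda>0$ and any injection rate $r>1/(\tau+1)$.
Then a single flow on a long enough path is unstable, even though every stall of a packet~$p$ is reported within $\lambda\cdot\rtt(p)$ rounds of the stall itself.
The backlog grows at a speed arbitrarily close to $r-1/(\tau+1)$, which is how it would grow at a permanently slow link with no feedback.
The bound on the rate is sharp, as FTG is stable without any feedback for $r<1/(\tau+1)$.

We match this with a greedy in-order policy, whose links are informed of the injections and reports that concern them (Theorem~\ref{thm:ftb}).
It follows that, with cumulative acknowledgments,
\[
\text{a universally stable policy exists}\quad\Longleftrightarrow\quad \liminf_{x\to\infty} f(x)/x=0 .
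\]
Stability then comes at a high price.
For $f\equiv\delta$ and fixed $\tau$ and $r>1/(\tau+1)$, the optimal backlog of in-order policies, for one flow of $d$ links and burstiness~$2$, is $2^{\Theta(d)}(\delta+1)$ (Corollary~\ref{cor:exp}).
In $\DF_\delta$ it is $O(d(\delta+1))$.

With selective acknowledgments, the same bounds hold for in-order policies.
Reordering removes the obstacle to stability: a simple distributed policy is universally stable for \emph{every}~$f$ (Theorem~\ref{thm:br}).

\paragraph{The related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Links of varying capacity or availability were studied by Borodin et al.~\cite{BOR}, by \`Alvarez et al.~\cite{ABDSF}, and by Lim et al.~\cite{LJA}.
In these papers injections are constrained by the capacities that the links have at about the time of injection.
The closest work is~\cite{CCK}, which lets this constraint lag by a constant.
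Its instability results for $\DF_\delta$ concern particular policies and are inherited from networks without stalls.
We know of no earlier result in adversarial queuing in which the lag depends on the latency of packets.

Delayed feedback is a classical topic in fluid models of congestion control; see Srikant~\cite{Srikant}.
Zhang and Loguinov~\cite{ZL} studied how queuing delays amplify the oscillations of several controllers.
Andrews and Slivkins~\cite{AS} showed that TCP-like flow control can oscillate in networks of queues.
Arun et al.~\cite{AAB} showed that adversarial jitter can cause starvation under delay-bounding algorithms.
These results are about the algorithms run by sources, whereas ours are about the scheduling policies run by links.

We use several known ideas.
The example on the triangle is a case of congestion collapse from undelivered packets, as discussed by Floyd and Fall~\cite{FF}.
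The lower bounds use bottlenecks that move along the path, a notion familiar from road traffic~\cite{Newell}.
The counters in Section~\ref{sec:inorder} resemble those of deficit round robin~\cite{SV}.
Section~\ref{sec:reorder} uses the van der Corput sequence~\cite{Corput}, and ends with the type of argument by which Lotker et al.~\cite{LPR} proved stability at low rates.

\section{The adversarial model with round-trip feedback}
\label{sec:model}

A network is a finite directed graph that operates in rounds $1,2,\ldots$ and is initially empty.
We write $(t,t']$ for the interval of rounds $t+1,\ldots,t'$.
Each packet is injected with a path that repeats no link, and $d$ bounds the lengths of these paths.
The packets with the same path form a \emph{flow}, and they are numbered $1,2,\ldots$ in the order of injection.
We let $\Pi$ be the maximum number of flows through one link.

\subsection{Stalls and reports}

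A round consists of three steps.
\begin{enumerate}
\item
Each link may attempt to transmit one packet from its queue, chosen by the scheduling policy.
The adversary either \emph{stalls} the attempt, and the packet stays in the queue, or lets the packet cross.
A packet that crosses joins its next queue or is delivered.
\item
The adversary may \emph{report} stalls that have occurred, each at most once.
A report is appended to a list kept for the link of the stall.
Then the oldest report is removed from each nonempty list, and the round is called \emph{reactive} for the respective link.
\item
The adversary injects packets.
\end{enumerate}
For a link $e$ and an interval $T$, let $s_e(T)$ be the number of reactive rounds in $T$, and let $I_e(T)$ be the number of packets injected in $T$ whose paths contain~$e$.
An adversary of rate $0<r\le 1$ and burstiness $b\ge 1$ obeys the admissibility condition of~\cite{CCK}:
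\begin{equation}
\label{eq:adm}
I_e(T)\le r\bigl(|T|-s_e(T)\bigr)+b\qquad\text{for all $e$ and $T$.}
\end{equation}
No link is stalled in more than $\tau\ge 1$ consecutive rounds.
Such a bound is used in~\cite{CCK}, and we make it an explicit parameter.
We put
\[
c=\frac{1}{\tau+1},
\]
so that a link has at least $c|T|-1$ rounds without a stall in any interval~$T$.
A round is \emph{open} if its number is divisible by $\tau+1$, and \emph{closed} otherwise.
An adversary that stalls only in closed rounds respects the bound~$\tau$.

The paper~\cite{CCK} also has a description by tokens, in which a stall is charged to all the links ahead of the packet.
We work with condition~\eqref{eq:adm}, under which its stability theorems are proved.
The lower bounds of Section~\ref{sec:lower} are not claimed for the other way of charging.

A policy is \emph{greedy} if every link with a nonempty queue makes an attempt.
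It is \emph{in-order} if an attempted packet is always the lowest-numbered packet of its flow in the queue.
It is \emph{persistent} if a stalled attempt is always repeated, with the same packet, in the next round.
Under a persistent policy, the attempts of one packet at one link form a \emph{service}, which lasts at most $\tau+1$ rounds.

\subsection{Deadlines for reports}

In $\DF_\delta$, a stall in round $t$ is reported by round $t+\delta$.
We replace this deadline with one determined by acknowledgments.

Let $\inj(p)$ be the round in which a packet $p$ is injected.
With \emph{selective} acknowledgments, $\ack(p)$ is the round in which $p$ is delivered.
With \emph{cumulative} acknowledgments, $\ack(p)$ is the first round by which $p$ and all earlier packets of its flow have been delivered.
If there is no such round then $\ack(p)=\infty$.
In both cases $\rtt(p)=\ack(p)-\inj(p)$.

\begin{definition}
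Let $f$ be a nondecreasing function from the nonnegative integers to themselves.
In the models $\SA_f$ and $\CA_f$, with selective and cumulative acknowledgments respectively, every stall of a packet $p$ with $\ack(p)<\infty$ is reported by round $\ack(p)+f(\rtt(p))$.
\end{definition}

The function $f$ accounts for the way back to the source.
As in $\DF_\delta$, the adversary chooses the round of each report subject to the deadline.
The two models coincide for in-order policies, and both allow all executions of $\DF_\delta$ when $f\ge\delta$.

The \emph{backlog} is the number of undelivered packets at the end of a round.
A policy is \emph{stable} if the backlog is bounded in every execution.
It is \emph{universally stable} in a model if it is stable on all networks, for all $r<1$, $b$ and~$\tau$.

\subsection{Comparison with constant delay}

The following is a version of~\cite[Lemma~2]{CCK}.

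\begin{lemma}
\label{lem:reports}
Let $S$ be a set of stalls at a link $e$, of which $w$ occur in an interval~$T$.
Suppose that, at the end of each round of $T$, at most $U$ stalls of $S$ have occurred and are still unreported.
Then $I_e(T)\le r(|T|-w+U)+b$.
\end{lemma}

\begin{proof}
Let $T=(t_0,t_1]$.
Let $t$ be the last round of $T$ at whose end the list of $e$ is empty, or $t=t_0$ if there is none.
All but at most $U$ of the stalls of $S$ in $(t_0,t]$ have had their reports removed from the list, in distinct rounds of $(t_0,t]$.
Each round of $(t,t_1]$ is reactive and contains at most one stall at~$e$.
Hence $s_e(T)\ge w-U$, and \eqref{eq:adm} gives the claim.
\end{proof}

For a flow with links $e_1,\ldots,e_k$, let $x_i(t)$ be the number of its packets that have been injected but have not crossed $e_i$ by the end of round~$t$, and let $x_0(t)=0$.
Then $x_i(t)-x_{i-1}(t)$ of its packets are in the queue of $e_i$, and $x_k(t)$ are undelivered.

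\begin{proposition}
\label{prop:baseline}
\mbox{}
\begin{enumerate}
\item[(a)] In $\DF_\delta$, with a single flow, every greedy policy has backlog at most $d(b+\delta+1)$.
\item[(b)] If $r<c$, then FTG, NFS and SIS are stable on every network, even when no stall is ever reported.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $i$ and $t$, and let $t_0\le t$ be the last round, possibly $0$, at whose end the queue of $e_i$ is empty.
The link makes an attempt in each round of $T=(t_0,t]$ but the first.
By Lemma~\ref{lem:reports} with $U=\delta$, the injections in $T$ exceed the crossings of $e_i$ by at most $b+\delta+1$.
So $x_i(t)\le x_{i-1}(t_0)+b+\delta+1$, and the bound follows by induction on~$i$.

(b) Modify the execution so that each stall is reported at once.
Each interval $T$ then has at least $c|T|-1$ rounds that are not reactive, while $I_e(T)\le r|T|+b$.
This is an execution of $\DF_1$ with rate $r/c<1$ and burstiness $b+1$.
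The three policies are universally stable in $\DF_\delta$ for every $\delta$, by~\cite[Corollary~2]{CCK}.
\end{proof}

At twice this rate, the same policies fail as soon as feedback may wait for delivery.

\begin{theorem}
\label{thm:collapse}
Let $\tau\ge 2$, $r\ge 2c$ and $b=2$, and let $f$ be arbitrary.
In both $\SA_f$ and $\CA_f$, each of FTG, NFS and SIS has an execution on the directed triangle with unbounded backlog in which no packet is delivered.
\end{theorem}

\begin{proof}
Use the three flows that consist of two consecutive links.
In each open round inject one packet into each flow.
Stall all attempts in closed rounds, and report nothing.
Then $I_e(T)\le 2c|T|+2$, so \eqref{eq:adm} holds.

Each of the three policies prefers a packet injected in the latest open round to any packet waiting for its second link.
By induction, every packet occupies its first link for the $\tau+1$ rounds after its injection, and it crosses just before the next packet of its flow appears.
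No packet is ever attempted on its second link.
So nothing is delivered and no report is due.
\end{proof}

\section{Lower bounds for a single flow}
\label{sec:lower}

In this section the network is a directed path of $d$ links, and all packets traverse the whole path.
We fix $\tau$ and $r>c$, numbers $\sigma$ and $\rho$, and an integer $K$, such that
\[
c<\sigma<\rho<r,\qquad K\ge\tau+1,\qquad \rho\le r(1-1/K).
\]
The adversary will inject at speed $\rho$ and limit deliveries to speed~$\sigma$.
Packet number $k$ is injected in round $\lceil k/\rho\rceil$, unless injections have been stopped.
Until then, $\lfloor\rho t\rfloor$ packets have been injected by round~$t$.

\subsection{Moving bottlenecks}

Each link will be slow for only about a fraction $1/K$ of the time, which the adversary can afford if it spreads out the reports.
The slow periods are arranged so that the flow always has some slow link to pass.

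A \emph{segment} consists of $n$ consecutive links, numbered $1,\ldots,n$, together with integers $0=\theta_0<\theta_1<\cdots$ whose differences $L_m=\theta_{m+1}-\theta_m$ are nondecreasing.
The interval $(\theta_m,\theta_{m+1}]$ is \emph{window}~$m$.
Link $i$ is \emph{slow} in window $m$ if $m\equiv i \pmod K$.
Our adversaries choose disjoint segments and follow two rules.
\begin{enumerate}
\item[(R1)] Stalls occur only in closed rounds, and only at links of segments while they are slow.
\item[(R2)] A stall in round $\theta_m+j$, where $1\le j\le L_m$, is reported in round $\theta_m+jK$.
\end{enumerate}

\begin{lemma}
\label{lem:legal}
Such an adversary respects the bound $\tau$ and satisfies \eqref{eq:adm} with rate $r$ and burstiness~$2$.
It reports a stall of window $m$ within $KL_m$ rounds.
\end{lemma}

\begin{proof}
The claims about $\tau$ and the delay follow directly from the rules.
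The reports for window $m$ at a link are at least $K$ rounds apart, and the last comes by round $\theta_m+KL_m\le\theta_{m+K}$.
The link is next slow in window $m+K$, and no report for that window comes before round $\theta_{m+K}+K$.
So all reports at the link are at least $K$ rounds apart, and $s_e(T)\le |T|/K+1$.
Therefore
\[
I_e(T)\le\rho|T|+1\le r\bigl(|T|-|T|/K\bigr)+1\le r\bigl(|T|-s_e(T)\bigr)+2 .
\]
\end{proof}

Within a segment, let $D_i(t)$ be the number of packets that have crossed link $i$ by the end of round~$t$.
Let $D_0(t)$ be the number that have reached the queue of link~$1$ by then.

Each multiple $\mu$ of $K$ with $\mu\ge-n$ defines a \emph{bottleneck}.
It occupies link $m-\mu$ in window $m$, for $\max(\mu+1,0)\le m\le\mu+n$, and so the link it occupies is always slow.
It \emph{enters} at time $v=\theta_{\max(\mu+1,0)}$ and \emph{exits} at time $u=\theta_{\mu+n+1}$.
Put $y(v)=D_0(v)$.
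For $t\in(v,u]$ put $y(t)=D_i(t)$, where $i$ is the link that the bottleneck occupies in round~$t$.
In particular $y(u)=D_n(u)$.
We say that a packet \emph{passes} the bottleneck if it crosses the occupied link.

\begin{lemma}
\label{lem:bottleneck}
For $t\in(v,u]$, we have $y(t)\le y(t-1)+1$ if a packet passes the bottleneck in round~$t$, and $y(t)\le y(t-1)$ otherwise.
\end{lemma}

\begin{proof}
Let $i$ be the link occupied in round $t$.
The bottleneck only moves forward and $D_0\ge D_1\ge\cdots\ge D_n$, so $D_i(t-1)\le y(t-1)$.
The difference $D_i(t)-D_i(t-1)$ is $1$ if a packet passes and $0$ otherwise.
\end{proof}

\subsection{Instability of all scheduling policies}

We now let the windows grow in proportion to time.
The bottlenecks make round-trip times grow linearly, which in turn allows the reports for ever longer windows to be spread out.

\begin{theorem}
\label{thm:unstable}
Let $\tau\ge1$, $c<r\le 1$, $\lambda>0$ and $\varepsilon>0$, and let $d$ be sufficiently large.
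Let acknowledgments be cumulative.
Every scheduling policy has an execution on the path of $d$ links, with one flow, rate $r$ and burstiness~$2$, such that
\begin{enumerate}
\item[(i)] a stall of a packet $p$ in round $t$ is reported by round $t+\lambda\cdot\rtt(p)$, and
\item[(ii)] the backlog in round $t$ is at least $(r-c-\varepsilon)t$, for all large $t$.
\end{enumerate}
For in-order policies the same holds with selective acknowledgments.
\end{theorem}

\begin{proof}
Choose $\sigma$ and $\rho$ so that $\rho-\sigma>r-c-\varepsilon$, and put $\beta=1-\sigma/\rho>0$.
Choose $\eta>0$ and then $n$ such that
\begin{equation}
\label{eq:eta}
K\eta<\lambda\beta\qquad\text{and}\qquad \bigl(c+(1+\eta)^{-n}\bigr)(1+2\eta)^K\le\sigma .
\end{equation}
The first $n$ links form the only segment, with $L_m=\lfloor\eta\theta_m\rfloor+1$.
The adversary stalls every attempt that (R1) permits, reports by (R2), and never stops injecting.
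Observe that $\theta_{m+1}\ge(1+\eta)\theta_m$ always, and that $\theta_{m+1}\le(1+2\eta)\theta_m$ when $\theta_m\ge1/\eta$.

Consider a bottleneck with $\mu\ge0$.
Its entry and exit times satisfy $v\le(1+\eta)^{-n}u$.
Packets pass it only in open rounds, so Lemma~\ref{lem:bottleneck} gives
\[
D_n(u)\le\rho v+cu\le\bigl(c+(1+\eta)^{-n}\bigr)u .
\]
Consecutive exit times are $K$ windows apart.
So for every large $t$ there is such an exit time $u$ with $t\le u\le(1+2\eta)^Kt$.
By \eqref{eq:eta}, there is a number $t^*$, independent of $d$ and of the policy, such that
\begin{equation}
\label{eq:tstar}
D_n(t)\le\sigma t\qquad\text{and}\qquad K(\eta t+1)\le\lambda(\beta t-1)\qquad\text{for all } t\ge t^* .
\end{equation}
The backlog is then at least $\lfloor\rho t\rfloor-\sigma t$, which proves~(ii).

To prove (i), let $d\ge\max\{n,\,K(\eta t^*+1)/\lambda\}$.
Let packet $p$, with number $k$, be stalled in round~$t$.
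By Lemma~\ref{lem:legal}, the report comes within $K(\eta t+1)$ rounds.
If $t<t^*$, this is at most $\lambda d\le\lambda\cdot\rtt(p)$.

Suppose that $t\ge t^*$ and $\ack(p)<\infty$.
Then $\ack(p)\ge t$, and all the packets $1,\ldots,k$ are delivered by round $\ack(p)$.
By \eqref{eq:tstar} we have $k\le\sigma\cdot\ack(p)$.
Since $\inj(p)\le k/\rho+1$, we obtain
\[
\rtt(p)\ge(1-\sigma/\rho)\,\ack(p)-1\ge\beta t-1 .
\]
The second inequality in \eqref{eq:tstar} completes the proof of~(i).
For in-order policies the two kinds of acknowledgment are the same.
\end{proof}

The injections and the rounds in which links fail are fixed in advance in this proof.
So the theorem applies to policies that know the future, and to every outcome of a policy's random choices.

\subsection{Exponential backlog of in-order policies}

Next, let $f$ be a constant~$\delta$.
Stalls near the destination must then be reported soon, so only short windows can be used there.
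But these links delay the packets, and this permits longer windows further upstream.

\begin{theorem}
\label{thm:exp}
For $\tau\ge1$ and $c<r\le1$ there are positive integers $K$ and $n$ with the following property.
Let $f\equiv\delta\ge0$, $h\ge1$ and $d\ge hn+3K$.
In $\SA_f$ and $\CA_f$, every in-order policy has an execution on the path of $d$ links, with one flow, rate $r$ and burstiness~$2$, in which the backlog reaches $c(2^h-1)(\delta+1)-2$.
\end{theorem}

\begin{proof}
Take $\sigma$, $\rho$ and $K$ as above, and $n\ge5K/(\sigma-c)$.
Define
\[
\Delta_j=2^j\bigl(\lfloor\delta/(3K)\rfloor+1\bigr),\qquad\text{so that}\qquad \delta+1\le3K\Delta_0\le\delta+3K .
\]
Divide the first $hn$ links into segments of $n$ links, numbered $h-1,h-2,\ldots,0$ starting from the source.
All the windows of segment $j$ have length~$\Delta_j$.
In segment $j$, the adversary stalls an attempt of packet number $k$ in round $t$ exactly when (R1) permits it and
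\begin{equation}
\label{eq:early}
k>\sigma(t+K\Delta_j).
\end{equation}
It reports by (R2), and it stops injecting after round $t^*=\lfloor3K\sigma\Delta_h/(\rho-\sigma)\rfloor$.

For $j<h$, let $X_j(t)$ be the number of packets that have crossed the last link of segment $j$ by the end of round~$t$.
Let $X_h(t)$ be the number injected by then.
We show the following by downward induction on~$j$.
\begin{quote}
\textsf{Invariant:} $X_j(t)\le\sigma(t+3K\Delta_j)$ for all $t\ge0$.
\end{quote}
For $j=h$ we have $X_h(t)\le\rho\min(t,t^*)\le\sigma t+(\rho-\sigma)t^*$, which is enough.

Let $j<h$ and $\Delta=\Delta_j$.
In segment $j$ we have $D_0(t)=X_{j+1}(t)\le\sigma(t+6K\Delta)$ by the inductive hypothesis.
Consider a bottleneck of this segment that exits at time $u$, and so enters at time $v=\max(u-n\Delta,0)$.
We claim that
\begin{equation}
\label{eq:exit}
y(u)\le\sigma(u+K\Delta)+1 .
\end{equation}

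\noindent
\textsf{The case when some packet passes the bottleneck in a closed round:}
Let $t$ be the last such round.
The policy is in-order, so that packet has number $y(t)$.
It is not stalled, so \eqref{eq:early} fails and $y(t)\le\sigma(t+K\Delta)$.
There are at most $c(u-t)+1$ open rounds in $(t,u]$.
Lemma~\ref{lem:bottleneck} and $c<\sigma$ give~\eqref{eq:exit}.

\noindent
\textsf{The case when packets pass only in open rounds:}
Now $y(u)\le D_0(v)+c(u-v)+1$ by Lemma~\ref{lem:bottleneck}.
If $v=0$, this equals $cu+1$ and \eqref{eq:exit} holds.
Otherwise
\[
y(u)\le\sigma(u-n\Delta+6K\Delta)+cn\Delta+1\le\sigma(u+K\Delta)+1,
\]
because $(\sigma-c)n\ge5K$.

For every $t\ge0$ there is an exit time $u\in(t,t+K\Delta]$.
By \eqref{eq:exit}, $X_j(t)\le X_j(u)\le\sigma(t+2K\Delta)+1$.
Since $\sigma K>1$, the invariant follows.

We now verify the deadlines.
Let packet $p$, with number $k$, be stalled in segment $j$ in round $t$, and suppose that it leaves segment $0$ in round~$t'$.
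By \eqref{eq:early} and the invariant,
\[
\sigma(t+K\Delta_j)<k=X_0(t')\le\sigma(t'+3K\Delta_0).
\]
At least $3K$ links follow segment $0$, so
\[
\ack(p)+\delta\ge t'+3K+\delta\ge t'+3K\Delta_0>t+K\Delta_j .
\]
By Lemma~\ref{lem:legal}, the report comes in time.

Finally, the backlog in round $t^*$ is at least
\[
\lfloor\rho t^*\rfloor-\sigma(t^*+3K\Delta_0)\ge3K\sigma(\Delta_h-\Delta_0)-2\ge c(2^h-1)(\delta+1)-2 .
\]
\end{proof}

\section{Stability of in-order scheduling}
\label{sec:inorder}

We show that the bounds of Section~\ref{sec:lower} are tight.
The idea is to give each flow as many rounds of a link as it has used up in condition~\eqref{eq:adm}, so that one flow does not suffer from the unreported stalls of another.

The policy \emph{Follow-The-Bucket} (FTB) is greedy, persistent and in-order.
A link $e$ keeps an integer \emph{balance} $z_\pi$, initially $0$, for each flow $\pi$ through~$e$.
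To begin a service, it chooses a flow of largest balance among those with a packet in its queue.
The service is \emph{paid} if this balance is positive, and \emph{free} otherwise.
At the end of each round, each balance $z_\pi$ is updated as follows.
\begin{enumerate}
\item Subtract $1$ if the round belongs to a paid service of $\pi$.
\item Add the number of packets just injected into $\pi$. Add $1$ more if the report just removed from the list of $e$ concerns a packet of~$\pi$.
\item If $\pi$ has no packet in the queue of $e$ and $z_\pi>0$, reset $z_\pi$ to~$0$.
\end{enumerate}
Thus a link must be told of the injections and reports that enter its own admissibility condition.
It needs none of the parameters $r$, $b$, $\tau$ and~$f$.

\begin{lemma}
\label{lem:balance}
At the end of each round, $-\tau\le z_\pi\le b+1+\tau\Pi$.
\end{lemma}

\begin{proof}
A paid service begins with a balance of at least $1$ and lasts at most $\tau+1$ rounds.
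This gives the lower bound.

By \eqref{eq:adm}, the total added to the balances of $e$ in an interval $T$ is $I_e(T)+s_e(T)\le|T|+b$.
Fix a round~$t$.
Let $t_1\le t$ be the last round that does not belong to a paid service; round~$1$ is such a round.
If $e$ is idle in round $t_1$, let $t_0=t_1$.
Otherwise let $t_0\ge t_1-\tau$ be the first round of the free service that contains~$t_1$.
No balance is positive at the beginning of round $t_0$, by the choice of the flow and by the resetting rule.
In rounds $t_0,\ldots,t$, at most $t-t_0+1+b$ is added to the balances and at least $t-t_1$ is subtracted.
So they sum to at most $\tau+1+b$ after round~$t$.
Each of the at most $\Pi-1$ other balances is at least $-\tau$, and the upper bound follows.
\end{proof}

\begin{lemma}
\label{lem:prefix}
Consider the first $H$ rounds of an execution of FTB.
Suppose that whenever a packet is delivered in a round $t\le H-\delta$, all its stalls are reported by round $t+\delta$.
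Then the following hold during these $H$ rounds.
\begin{enumerate}
\item[(a)] No flow has more than $N=(\tau+1)^d(\delta+3b+\Pi+3)$ undelivered packets.
\item[(b)] If $r<1$, no packet spends more than $C(\delta+1)$ rounds in the network, where $C$ depends only on the network, $r$, $b$ and~$\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a flow $\pi$ with links $e_1,\ldots,e_k$, and let $M_i=\max_{t\le H}x_i(t)$.
Fix $i\ge1$ and a round $t'\le H$ with $x_i(t')=M_i$.
Let $t\le t'$ be the last round, possibly $0$, at whose end the list of reports of $e_i$ is empty.
All the rounds of $(t,t']$ are reactive for $e_i$, so at most $b$ packets of $\pi$ are injected in them.
Hence
\begin{equation}
\label{eq:near}
x_i(t)\ge M_i-b .
\end{equation}
Let $t_0\le t$ be the last round, possibly $0$, at whose end $\pi$ has no packet in the queue of~$e_i$.
Then $x_i(t_0)=x_{i-1}(t_0)\le M_{i-1}$.

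We count the events of $\pi$ in the interval $(t_0,t]$.
Let $I$ be the number of its injections, and let $v$, $w$ and $s$ be the numbers of its crossings, stalls and removed reports at~$e_i$.
The balance $z_\pi$ of $e_i$ is not reset in this interval, so it grows by at least $I+s-v-w$.
By Lemma~\ref{lem:balance},
\begin{equation}
\label{eq:growth}
x_i(t)-x_i(t_0)=I-v\le w-s+b+1+\tau(\Pi+1).
\end{equation}
The list of $e_i$ is empty after round $t$, so $w-s$ is at most the number of stalls of $\pi$ at $e_i$ that are then unreported.
Each such stall belongs to the packet in service, to one of the $x_k(t)-x_i(t)$ undelivered packets beyond $e_i$, or to one of the at most $\delta$ packets of $\pi$ delivered in $(t-\delta,t]$.
A packet is stalled at most $\tau$ times at~$e_i$.
Using \eqref{eq:near}, we obtain
\[
w-s\le\tau(M_k-M_i+b+\delta+1).
\]
Put $B=\delta+3b+\Pi+3$.
Combining the last inequality with \eqref{eq:near} and \eqref{eq:growth} gives
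\[
M_i-M_{i-1}\le\tau(M_k-M_i+B).
\]
In terms of $g_i=M_k-M_i+B$, this says that $g_{i-1}\le(\tau+1)g_i$.
Since $g_k=B$ and $M_0=0$, we conclude that $M_k\le g_0\le(\tau+1)^kB\le N$.

(b) By (a), a link $e$ never has more than $\tau\Pi(N+\delta)\le2\tau\Pi N$ unreported stalls.
Suppose that a packet is in the queue of $e$ at the beginning of each round of an interval $T$.
Let $v$ packets cross $e$ in~$T$.
The other rounds of $T$ are stalled, and $v\ge c|T|-1$.
By (a) and Lemma~\ref{lem:reports},
\[
v\le\Pi N+I_e(T)\le\Pi N+r(v+2\tau\Pi N)+b .
\]
So $v$, and hence $|T|$, is $O(\delta+1)$, with a constant that depends only on the network, $r$, $b$ and~$\tau$.
It remains to sum over the at most $d$ links of the packet's path.
\end{proof}

\begin{theorem}
\label{thm:ftb}
If $\liminf_{x\to\infty}f(x)/x=0$, then FTB is universally stable in $\CA_f$ and in~$\SA_f$.
If $f\equiv\delta$, then for every $r\le1$ each flow has at most $(\tau+1)^d(\delta+3b+\Pi+3)$ undelivered packets.
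\end{theorem}

\begin{proof}
The policy is in-order, so a packet is acknowledged when it is delivered.
The second claim is Lemma~\ref{lem:prefix}(a).

For the first, take $C$ from Lemma~\ref{lem:prefix}(b) and an integer $X$ with $C(f(X)+1)<X$.
Suppose that some packet $p$ has $\rtt(p)>X$.
Choose such a packet with the smallest $\inj(p)$, and put $H=\inj(p)+X$.
Every packet delivered by round $H$ has round-trip time at most~$X$.
So Lemma~\ref{lem:prefix} applies with $\delta=f(X)$.
But $p$ spends $X>C(\delta+1)$ of the first $H$ rounds in the network, a contradiction.
Hence every packet is delivered within $X$ rounds, and the backlog is bounded by~\eqref{eq:adm}.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
A universally stable policy exists in $\CA_f$ if and only if $\liminf_{x\to\infty}f(x)/x=0$.
The same condition characterizes the existence of a universally stable in-order policy in~$\SA_f$.
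\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:ftb}.
If the condition fails, then $f(x)\ge\lambda x$ for some $\lambda>0$ and all large~$x$.
Apply Theorem~\ref{thm:unstable} with $c<r<1$, $\varepsilon<r-c$ and a large~$d$.
As $\rtt(p)\ge d$, a stall of $p$ in round $t$ is reported by round $t+\lambda\cdot\rtt(p)\le\ack(p)+f(\rtt(p))$.
So the unstable execution belongs to the model.
\end{proof}

Theorems~\ref{thm:exp} and~\ref{thm:ftb} also give the following, which is to be compared with Proposition~\ref{prop:baseline}(a).

\begin{corollary}
\label{cor:exp}
Fix $\tau\ge1$, $c<r\le1$ and $b=2$, and let $f\equiv\delta$.
For one flow on a path of $d$ links, the least worst-case backlog of an in-order policy in $\CA_f$ or $\SA_f$ is $2^{\Theta(d)}(\delta+1)$ as $d\to\infty$, uniformly in~$\delta$.
\end{corollary}

\section{Stability with reordering}
\label{sec:reorder}

In the proof of Theorem~\ref{thm:unstable}, every packet stalled late in the execution has a long round-trip time.
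With selective acknowledgments, a policy can prevent this by letting a thin sample of each flow overtake the rest.
The sample is fast without any feedback, so its own feedback is timely.
That feedback makes room for a second sample, and so on.

Give the packet whose number in its flow is $k=\sum_{i\ge0}k_i2^i$, in binary, the \emph{rank} $\sum_{i\ge0}k_i2^{-i-1}\in[0,1)$.
The policy \emph{Bit-Reversal} is greedy and persistent, and it begins each service with a packet of smallest rank in the queue, with ties broken arbitrarily.
A link uses only the numbers of the packets in its own queue.

\begin{theorem}
\label{thm:br}
Bit-Reversal is universally stable in $\SA_f$ for every nondecreasing function~$f$.
\end{theorem}

\begin{proof}
Fix a network, $r<1$, $b$ and $\tau$.
Put $\kappa=(1-r)c^2$, and let $q\ge4d/\kappa$ be a power of two.
For $0\le j<q$, \emph{class} $j$ consists of the packets with ranks in $[j/q,(j+1)/q)$.
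The numbers of these packets form one residue class modulo~$q$.
So in any interval $T$, at most $I_e(T)/q+\Pi$ packets of class $j$ are injected with a link $e$ on their paths.

We show by induction on $j$ that the round-trip times in class $j$ are bounded, which implies stability.
Call the packets of classes below $j$ \emph{fast}, and let $L$ bound their round-trip times, with $L=0$ if $j=0$.
The constants hidden in $O(1)$ below depend only on the network, $r$, $b$, $\tau$, $L$ and~$f(L)$.

Suppose that a packet of class $j$ is in the queue of a link $e$ at the beginning of each round of an interval~$T$.
Let $w$ and $v$ be the numbers of stalls and crossings of fast packets at $e$ in~$T$.
A stall of a fast packet is reported within $L+f(L)$ rounds, so at most that many such stalls at $e$ are unreported at any time.
A fast packet that crosses $e$ in $T$ was injected in $T$ or in the preceding $L$ rounds.
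Lemma~\ref{lem:reports} therefore gives
\[
v\le I_e(T)+L+b\le r(|T|-w)+O(1).
\]
At most $\tau$ rounds of $T$ belong to a service that began before~$T$.
The remaining rounds belong to services of classes at most~$j$.
Since $|T|-w\ge c|T|-1$, the number of rounds of $T$ used for class $j$ is at least
\[
|T|-w-v-\tau\ge(1-r)(|T|-w)-O(1)\ge(1-r)c|T|-O(1).
\]
A service lasts at most $\tau+1$ rounds.
Hence at least $\kappa|T|-O(1)$ packets of class $j$ cross $e$ in~$T$.

Now fix $H$, and let $\Lambda$ be the largest number of rounds, among the first $H$, that a packet of class $j$ spends in the network.
The $\Lambda$ rounds of such a packet split into at most $d$ intervals, one for each link at which it waits.
Let $T$ be one of them, at a link~$e$.
The packets of class $j$ that cross $e$ in $T$ were injected within an interval of $|T|+\Lambda\le2\Lambda$ rounds, so there are at most $2\Lambda/q+O(1)$ of them.
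Comparing the two counts gives $|T|\le2\Lambda/(\kappa q)+O(1)$.
Summing over the intervals, we obtain
\[
\Lambda\le\frac{2d}{\kappa q}\,\Lambda+O(1)\le\frac{\Lambda}{2}+O(1).
\]
So $\Lambda$ is bounded independently of $H$, which completes the inductive step.
\end{proof}

\section{Conclusion}

We determined how far the constant delay in adversarial routing with feedback can be replaced by a function of the round-trip time.
With cumulative acknowledgments or in-order forwarding, the limit is sublinear growth.
Any linear growth makes every such system unstable, on a suitable path, at all rates above the one that can be sustained without feedback.
With selective acknowledgments and reordering, there is no limit.

Three questions remain open.
The first is whether the backlog must still be exponential for constant $f$ when acknowledgments are cumulative but packets may be reordered.
The second is whether the stability of FTB can be achieved by an in-order policy whose links see only the packets that reach them.
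The third is whether the threshold $1/(\tau+1)$ remains the same when a stall is charged to all the links ahead of the packet.

\end{document}
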